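# Screening Is Easier Than Selection: Minimax Rates for Interval Quantile Relevance in Balanced Discrete Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A covariate is relevant over a quantile interval $\Delta$ if it moves a conditional quantile of the outcome at some level in $\Delta$. We study how large its effect must be for it to be found without a regression model or a marginal signal condition. We observe $n$ copies of a continuous outcome in $[0,1]$ and $p\ge n^2$ covariates with a fixed number $d$ of levels. At most $s$ covariates are relevant, with $s$ known, and any $2s$ covariates are independent and uniform. Quantiles outside $\Delta$ may depend on all covariates. Put $K=d^s$ and $\ell=s\log p$. The minimax effect size for sure screening has order $1\wedge\{(\ell+\sqrt{K\ell})/n\}^{1/2}$. For $\Delta=(0,1)$, selection without false discoveries has the same rate. For $\Delta=[a,b]$ with $0<a<b<1$, it does not. If $\ell\le K^{1-\delta}$ for a fixed $\delta>0$, the selection rate is $\{K/(ns^3)\}^{1/2}$ when $n\ge sK$ and $s^{-2}\log^2(esK/n)$ otherwise. Thus screening can succeed for polynomially small effects while selection fails for effects of constant size. If $K\le n^{1-\delta}$, measuring effects on a slightly shorter interval restores the screening rate. Our procedures search all groups of $s$ covariates.

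**Key words and phrases:** Dynamic effects; Group testing; Interval quantile independence; Minimax rate; Variable screening.

## 1. Introduction

A genetic variant may shift the typical level of a disease marker, or it may act only on its extremes. Which variants count as important therefore depends on the part of the outcome distribution under study. Correlation screening (Fan and Lv, 2008) looks at the mean, and quantile-adaptive screening (He et al., 2013) looks at one quantile. Other model-free methods use the whole conditional distribution (Zhu et al., 2011; Mai and Zou, 2015).

Building on the interval quantile independence of Zhu et al. (2018), Cui and Peng (preprint) took as their target
$$
\mathcal M_\Delta=\{j:\ Q_Y(\tau\mid X)\text{ depends on }X^{(j)}\text{ for some }\tau\in\Delta\}.
$$
Here $Q_Y(\tau\mid X)$ is the conditional quantile of $Y$ given $X=(X^{(1)},\dots,X^{(p)})$. They tested groups of covariates through a working linear quantile regression and proved sure screening properties. A utility of this kind can detect a covariate only if it leaves a trace in the working fit for its assigned group. Their data analysis then selects among the survivors by the method of Zheng et al. (2015), which assumes linear quantiles. This leaves open when $\mathcal M_\Delta$ itself can be learned without a model, either by screening or by selection.

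The closest optimality results concern other notions of relevance. Comminges and Dalalyan (2012) obtained tight conditions for selecting the variables of a nonparametric mean function, using estimates of quadratic functionals. For noiseless Boolean functions of $s$ out of $p$ bits, Beretta et al. (2025) showed that feature selection at fixed accuracy needs order $\{2^s\log\binom ps\}^{1/2}+\log\binom ps$ observations. This is far fewer than are needed to learn the function. These results suggest that finding relevant variables is a testing problem, with a cost proportional to the square root of the number of cells.

In this work we show that, for $\mathcal M_\Delta$, this principle holds for screening and fails for selection. We consider discrete covariates in a balanced design, and write $K$ for the number of cells formed by $s$ covariates. Suppose $\log p=n^{\alpha+o(1)}$ with $\alpha<1$, and $K=n^{\gamma+o(1)}$. Vanishing effects can be screened when $\gamma<2-\alpha$. If $\Delta=(0,1)$, they can also be selected in that range. If $\Delta$ is a compact interval inside $(0,1)$, they can be selected if and only if $\gamma\le1$.

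We find the screening rate up to constants in all regimes, and the selection rate up to constants whenever $\gamma\ne\alpha$. For $\gamma<1$, the extra cost of selection disappears when effects are measured away from the ends of $\Delta$. We also give a simpler selection procedure that is valid for unknown and arbitrarily dependent discrete covariates with full support.

Several ingredients have precedents. The form of the screening rate is familiar from Beretta et al. (2025) and from high-confidence distribution testing (Diakonikolas et al., 2018). Unbiased estimation of approximating functions and moment matching come from work on nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). Juditsky and Nemirovski (2002) showed that testing an inequality constraint can be nearly as hard as estimation. Our lower bound finds such a constraint inside the equality hypothesis $j\notin\mathcal M_\Delta$. Our upper bound uses the fact that every positively weighted check loss identifies $\mathcal M_\Delta$, so the weight can be designed to make the risk easy to estimate.

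## 2. The Proposed Group Testing Framework

### 2.1 Formulation of the problem

We observe $n$ independent copies of $(X,Y)$, where $X\in\{1,\dots,d\}^p$ has full support and $d\ge2$ is fixed. Each conditional distribution function $F(\cdot\mid x)$ is continuous and increases strictly from $0$ to $1$ on $[0,1]$. An unbounded outcome can first be mapped into $[0,1]$ by a fixed increasing transformation, which preserves $\mathcal M_\Delta$. Unless stated otherwise, $\Delta=[a,b]$ is fixed and $0<a<b<1$.

Throughout, $p\ge n^2$, the integer $1\le s\le n/\log n$ is known, and $n$ is sufficiently large. For a given law of $X$, let $\mathcal P_s$ be the class of laws with $|\mathcal M_\Delta|\le s$. We call the design *balanced* if any $2s$ covariates are independent and uniform, as in a randomized factorial experiment.

Define the effect of $X^{(j)}$ by
$$
\theta_j(\Delta)=\min_{|G|\le s,\ j\notin G}E\int_\Delta|Q_Y(\tau\mid X)-Q_Y(\tau\mid X_G)|\,d\tau .
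$$
This is the smallest error incurred by a sparse description that omits $X^{(j)}$. On $\mathcal P_s$ it is positive exactly when $j\in\mathcal M_\Delta$. Put $\mathcal M_\Delta(\epsilon)=\{j:\theta_j(\Delta)>\epsilon\}$. We consider two goals for a possibly randomized set $\widehat{\mathcal M}$:
$$
\text{screening:}\qquad \mathcal M_\Delta(\epsilon)\subseteq\widehat{\mathcal M}\quad\text{and}\quad|\widehat{\mathcal M}|\le n/\log n;\tag{2.1}
$$
$$
\text{selection:}\qquad \mathcal M_\Delta(\epsilon)\subseteq\widehat{\mathcal M}\subseteq\mathcal M_\Delta .\tag{2.2}
$$
Selection gives exact recovery when every relevant covariate has effect above $\epsilon$. Let $\epsilon_{\rm scr}$ and $\epsilon_{\rm sel}$ be the infima of the $\epsilon$ for which some procedure meets the respective goal with probability at least $3/4$ throughout $\mathcal P_s$. Clearly $\epsilon_{\rm scr}\le\epsilon_{\rm sel}\le1$.

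We write
$$
K=d^s,\qquad \ell=s\log p,\qquad m=\frac n{2K},\qquad \rho=\Big(\frac{\ell+\sqrt{K\ell}}n\Big)^{1/2}.
$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$, on the quantile intervals, and on $\delta$ where it appears.

### 2.2 The proposed screening procedure

The procedure tests each covariate within every group that contains it.

(1.a) Draw $N\sim\text{Poisson}(n/2)$ and keep the first $N$ observations. If $N>n$, return the empty set.

(1.b) For each group $G$ of size $s$ and each $j\in G$, stratify by $X_{G\setminus j}$. In a stratum $z$ with $N_z$ observations, put $r_z=\lfloor N_z/2\rfloor$. Let $A_z$ index the first $r_z$ observations and $B_z$ the next $r_z$.

(1.c) Compute
$$
\widehat I_j(G)=\frac1{K(m\wedge m^2)}\sum_{z:\,r_z\ge1}\frac1{r_z}\sum_{i\in A_z}\sum_{i'\in B_z}\Big\{\mathbf 1(X_i^{(j)}=X_{i'}^{(j)})-\frac1d\Big\}\{1-\max(Y_i,Y_{i'})\}.
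$$

(1.d) Retain $j$ if $\max_{G\ni j}\widehat I_j(G)>2C_1\rho^2$, where $C_1=C_1(d)$ is the constant in (S.4).

**Theorem 1.** *Suppose the design is balanced, and let $\Delta$ be $[a,b]$ or $(0,1)$. Then $\epsilon_{\rm scr}\asymp\rho\wedge1$. If $\rho\le1$, then with probability tending to one uniformly on $\mathcal P_s$, steps (1.a)–(1.d) retain all of $\mathcal M_\Delta(C\rho)$ and at most $s/\rho^2\le n/\log p$ covariates.*

**Corollary 1.** *If the design is balanced and $\Delta=(0,1)$, then $\epsilon_{\rm sel}\asymp\rho\wedge1$.*

The proofs are in Section S2 of the Supplementary Material.

**Remark 1:** The procedure does not use $\Delta$. It retains covariates that act only through interactions, and it allows the outcome's tails to depend on all $p$ covariates.

## 3. Variable Selection in the Ultra-high Dimensional Setting

### 3.1 The proposed selection framework

Let $w\ge0$ be a bounded weight that vanishes outside $\Delta$, and define
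$$
\psi(u)=\int(u-v)_+w(v)\,dv,\qquad H(G)=E\int_0^1\psi\{F(t\mid X_G)\}\,dt. \tag{3.1}
$$
For a distribution function $F$, the minimal expected check loss at level $\tau$ is $\int_0^1[(1-\tau)F(t)-\{F(t)-\tau\}_+]\,dt$. Hence $-H(G)$ equals, up to an additive constant, the $w$-weighted check risk of the best predictor based on $X_G$. This is a quantile-weighted score in the sense of Gneiting and Ranjan (2011). Every group containing $\mathcal M_\Delta$ maximizes $H$, which suggests the following steps.

(2.a) Compute an estimate $\widehat H(G)$ for each group of size $s$.

(2.b) For a tolerance $\Lambda$, keep the groups with $\widehat H(G)\ge\max_{G'}\widehat H(G')-\Lambda$.

(2.c) Select the covariates common to all kept groups.

Peters et al. (2016) also intersect accepted sets to avoid false discoveries. The simplest choice of estimate uses $w=\mathbf 1_\Delta$ and
$$
\widehat H(G)=\frac1n\sum_{i=1}^n\int_0^1\psi\{\widehat F(t\mid X_{i,G})\}\,dt, \tag{3.2}
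$$
where $\widehat F$ is the empirical distribution function within a cell. It compares saturated quantile regressions by their integrated check loss.

**Theorem 2.** *Let the design be arbitrary and unknown, with full support. Use (3.2) and $\Lambda=C_2(K+\ell)/n$, for a large absolute constant $C_2$. Then (2.2) holds with $\epsilon=(8\Lambda)^{1/2}$, with probability tending to one uniformly on $\mathcal P_s$.*

The proof is in Section S3.

### 3.2 The minimax selection rate

Theorem 2 has $K$ where Theorem 1 has $\sqrt{K\ell}$. Our main result shows that this loss is unavoidable apart from a polynomial factor in $s$, and it identifies that factor when $\ell\le K^{1-\delta}$. Define
$$
h=\begin{cases}\{K/(ns^3)\}^{1/2},& n\ge sK,\\[2pt] s^{-2}\log^2(esK/n),& n<sK.\end{cases}
$$
Let $\mathcal P_s^\circ\subset\mathcal P_s$ consist of the laws whose conditional densities lie between $\min(a,1-b)/2$ and $3$.

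**Theorem 3.** *Suppose the design is balanced and $\Delta=[a,b]$ with $0<a<b<1$.*

*(i) We have $\epsilon_{\rm sel}\ge c\max(\rho\wedge1,h)$. The same bound holds if one asks only for exact recovery under the laws with $\mathcal M_\Delta(\epsilon)=\mathcal M_\Delta$. Over $\mathcal P_s^\circ$, the selection threshold is at least $c\max(\rho\wedge1,h^2)$.*

*(ii) If $\ell\le K^{1-\delta}$ for a fixed $\delta>0$, then $\epsilon_{\rm sel}\asymp h$.*

*(iii) If $\ell\ge K$, then $\epsilon_{\rm sel}\asymp\rho\wedge1$.*

To attain the rate in (ii), perform step (1.a). Let $N_z(t)$ count the observations with $X_G=z$ and $Y\le t$, and use
$$
\widehat H(G)=\frac1K\sum_z\int_0^1\big[\psi\{N_z(t)/m\}+g\{N_z(t)\}\big]\,dt. \tag{3.3}
$$
Here $g$ is a bounded bias correction. The weight is of order one at the ends of $\Delta$ and rises very steeply inside. Section S4 constructs both and proves the upper bound. Section S5 proves the lower bounds.

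**Remark 2:** The lower bound $ch$ uses laws that depend on only $s$ covariates, whose identities may be revealed. It is therefore caused neither by the search over groups nor by dense tail effects. For large $s$ it also applies to testing one covariate given $s-1$ others. This is the conditional hypothesis of Cui and Peng with their linearity assumption removed.

### 3.3 A generalization to trimmed intervals

Fix $\Delta_0=[a_0,b_0]$ with $a<a_0<b_0<b$. We still forbid selections outside $\mathcal M_\Delta$, but now require detection only of effects within $\Delta_0$:
$$
\{j:\theta_j(\Delta_0)>\epsilon\}\subseteq\widehat{\mathcal M}\subseteq\mathcal M_\Delta. \tag{3.4}
$$
Let $\epsilon_{\rm trim}$ be the corresponding threshold over $\mathcal P_s$.

**Theorem 4.** *If the design is balanced and $K\le n^{1-\delta}$ for a fixed $\delta>0$, then $\epsilon_{\rm trim}\asymp\rho\wedge1$.*

**Corollary 2.** *Suppose the design is balanced, $\log p=n^{\alpha+o(1)}$ with $0\le\alpha<1$, and $K=n^{\gamma+o(1)}$. The thresholds have the orders in Table 1. Moreover, $\epsilon_{\rm sel}\to0$ if and only if $\gamma\le1$, and this equivalence also holds over $\mathcal P_s^\circ$.*

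Table 1: Orders of the minimax effect sizes.

| Regime | $\epsilon_{\rm scr}$ | $\epsilon_{\rm trim}$ | $\epsilon_{\rm sel}$ |
|---|---|---|---|
| $\gamma<\alpha$ | $(\ell/n)^{1/2}$ | $(\ell/n)^{1/2}$ | $(\ell/n)^{1/2}$ |
| $\alpha<\gamma<1$ | $(K\ell)^{1/4}n^{-1/2}$ | $(K\ell)^{1/4}n^{-1/2}$ | $\{K/(ns^3)\}^{1/2}$ |
| $1<\gamma<2-\alpha$ | $(K\ell)^{1/4}n^{-1/2}$ | bounded away from $0$ | $(1-1/\gamma)^2$ |
| $\gamma>2-\alpha$ | $1$ | $1$ | $1$ |

Constants may depend on $\alpha$ and $\gamma$, except that those for the entry $(1-1/\gamma)^2$ do not depend on $\gamma$. Theorem 4 is proved in Section S4 and Corollary 2 in Section S5.

## 4. Remarks

Restricting attention to a quantile interval changes the difficulty of variable selection. In balanced designs, a short list containing the important covariates can be found even when almost all cells are empty. Removing the covariates that act only outside $\Delta$ requires nearly as many observations as cells, if small effects are to be kept. Theorem 4 gives one reason to work with an interval of levels: it leaves room to trim, and trimming removes the extra cost when the cells are well populated.

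The results have limits. The procedures scan $\binom ps$ groups, and their constants are not calibrated for practice. Since $\mathcal P_s$ contains noisy parities, we do not expect a fast algorithm for the whole class. In the window $K^{1-\delta}<\ell<K$, Theorems 2 and 3 determine $\epsilon_{\rm sel}$ only within a factor $Cs^2$. We have not determined the exact selection rate over $\mathcal P_s^\circ$, or the sharp rates for unbalanced or continuous covariates.

## Supplementary Material

### S1. Preliminaries

We use Hoeffding's inequality, the bounded differences inequality, and Bernstein's inequalities for bounded and sub-exponential summands. We also use the Poisson form of Bernstein's inequality. If $N\sim\text{Poisson}(\mu)$ is independent of i.i.d. variables with $|\xi_i|\le M$, then with probability at least $1-2e^{-t}$,
$$
\Big|\mu^{-1}\sum_{i\le N}\xi_i-E\xi_1\Big|\le C\{(tE\xi_1^2/\mu)^{1/2}+Mt/\mu\}.
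$$

We analyze step (1.a) as if an infinite sample were available. This changes probabilities by at most $\text{pr}(N>n)\le e^{-cn}$. For each fixed group, the data in different cells are then independent. Note also that $h\asymp(ms^3)^{-1/2}$ if $m>s$, and $h\asymp s^{-2}\log^2(es/m)$ if $m\le s$.

Let $\chi_\Delta$ be the projection of $\mathbb R$ onto the closure of $\Delta$. Computing the area between two distribution functions in two ways gives
$$
\int_\Delta|F_1^{-1}(\tau)-F_2^{-1}(\tau)|\,d\tau=\int_0^1|\chi_\Delta\{F_1(t)\}-\chi_\Delta\{F_2(t)\}|\,dt. \tag{S.1}
$$

Abbreviate $F=F(t\mid X)$ and $F_G=F(t\mid X_G)$. If $G_0\supseteq\mathcal M_\Delta$, then $\chi_\Delta(F)$ is a function of $(t,X_{G_0})$. The level sets of $\chi_\Delta$ are intervals, and $F_{G_0}=E(F\mid X_{G_0})$. Therefore
$$
\chi_\Delta(F_{G_0})=\chi_\Delta(F). \tag{S.2}
$$

Finally, suppose that the design is balanced and that $F=F_G$ for some $|G|\le s$. Let $X_G^{[j]}$ be $X_G$ with coordinate $j\in G$ redrawn uniformly. For any $G'\not\ni j$ with $|G'|\le s$, redrawing preserves the law of $X_{G\cup G'}$ and leaves $X_{G'}$ unchanged. The triangle inequality gives
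$$
\theta_j(\Delta)\ge\frac12E\int_\Delta|Q_Y(\tau\mid X_G)-Q_Y(\tau\mid X_G^{[j]})|\,d\tau, \tag{S.3}
$$
where the last quantile is the same function evaluated at $X_G^{[j]}$.

### S2. Proofs of Theorem 1 and Corollary 1

**Upper bound.** We may assume $\rho\le1$. Put $I_j(G)=E\int_0^1(F_G-F_{G\setminus j})^2dt$. We first show that, with probability at least $1-2e^{-\ell}$,
$$
cI_j(G)-C_1\rho^2\le\widehat I_j(G)\le C_1I_j(G)+C_1\rho^2\quad\text{for all }|G|=s,\ j\in G. \tag{S.4}
$$

Fix $(G,j)$. The summand in (1.c) is $\langle\xi_i,\xi_{i'}\rangle$ in $L^2(\{1,\dots,d\}\times[0,1])$, where
$$
\xi_i(v,t)=\{\mathbf 1(X_i^{(j)}=v)-1/d\}\mathbf 1(Y_i\le t),\qquad\|\xi_i\|\le1.
$$
Let $\mu_z$ be the mean of $\xi_i$ in stratum $z$, and put $q_z=\|\mu_z\|^2\le1$. Since $\mu_z(v,t)=d^{-1}\{F(t\mid z,v)-F(t\mid z)\}$, we have $\sum_zq_z=KI_j(G)/d^2$.

Given $r_z=r\ge1$, stratum $z$ contributes $V_z=\langle\sqrt r\mu_z+U,\sqrt r\mu_z+U'\rangle$ to the outer sum. Here $U$ and $U'$ are independent centered sums of $r$ terms, divided by $\sqrt r$. Hoeffding's lemma gives $Ee^{\langle v,U\rangle}\le e^{\|v\|^2/2}$. Bounded differences and $E\|U\|\le1$ give $Ee^{c\|U\|^2}\le2$. Integrating over $U'$ and then applying Cauchy–Schwarz and Jensen's inequality, we obtain
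$$
E(e^{\lambda V_z}\mid r_z)\le\exp\{(\lambda+2\lambda^2)r_zq_z+C\lambda^2\mathbf 1(r_z\ge1)\},\qquad|\lambda|\le\lambda_0,
$$
for an absolute $\lambda_0\le1/4$. We set $V_z=0$ when $r_z=0$.

Put $\nu=m\wedge m^2$ and $\pi=1\wedge m^2$. Since $N_z\sim\text{Poisson}(dm)$,
$$
\log Ee^{r_z}\le C\nu,\qquad\log Ee^{-r_z}\le-c\nu,\qquad\text{pr}(r_z\ge1)\le C\pi .
$$
For bounded $m$, these bounds follow from the Poisson series, whose first term with $r_z\ge1$ has order $m^2$. For large $m$, use $(N_z-1)/2\le r_z\le N_z/2$.

Jensen's inequality gives $Ee^{\pm ur_z}\le(Ee^{\pm r_z})^u$ for $u\in[0,1]$. A second use of Cauchy–Schwarz now yields, for $0<\lambda\le\lambda_0$,
$$
\log Ee^{\lambda V_z}\le C\lambda\nu q_z+C\lambda^2\pi,\qquad \log Ee^{-\lambda V_z}\le-c\lambda\nu q_z+C\lambda^2\pi .
$$
Apply Chernoff's bound with $\lambda=\min[\lambda_0,\{\ell/(K\pi)\}^{1/2}]$. With probability at least $1-2e^{-2\ell}$, it gives (S.4) for this pair, with additive error $C(\sqrt{K\pi\ell}+\ell)/(K\nu)$. This error is at most $C\rho^2$ if $m\ge1$, and at most $C(\rho^2+\rho^4)$ if $m<1$. There are at most $p^s=e^\ell$ pairs, so (S.4) follows.

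Let $j\in\mathcal M_\Delta$, and take $G\supseteq\mathcal M_\Delta$ of size $s$. By (S.1) and (S.2), $\theta_j(\Delta)^2\le I_j(G)$. Thus (S.4) implies that $\mathcal M_\Delta(C\rho)$ is retained.

Conversely, each retained $j$ has $I_j(G)>\rho^2$ for some $G$. For $|A|\le s$, let $e_A$ be the squared norm, integrated over $t$, of the projection of $F$ onto the analysis-of-variance interaction space of $A$. Balance makes these spaces orthogonal. Hence $\sum_Ae_A\le1$ and $I_j(G)=\sum_{A:\,j\in A\subseteq G}e_A$. It follows that $\sum_j\max_GI_j(G)\le s$, so at most $s/\rho^2$ covariates are retained.

If $\Delta=(0,1)$ and $j\notin\mathcal M_\Delta$, then $e_A=0$ for every $A\ni j$, and $j$ is not retained. This gives the upper bound in Corollary 1.

**Lower bound.** Put $\epsilon=(\rho\wedge1)/3$. For a group $G$ of size $s$ and a map $\sigma:\{1,\dots,d\}^s\to\{\pm1\}$, use the density
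$$
f(y\mid x)=1+\epsilon\,\sigma(x_G)\,\text{sgn}(1/2-y).
$$
The quantiles for the two signs differ by at least $(2/3)\epsilon\min(\tau,1-\tau)$.

Let $\mathcal E$ be the set of $\sigma$ with $\text{pr}\{\sigma(X_G)\ne\sigma(X_G^{[j]})\}\ge1/8$ for every $j\in G$. For $\sigma\in\mathcal E$, (S.3) gives $\theta_j\ge c\epsilon$ for all $j\in G$, on any fixed interval of levels. A uniformly random $\sigma$ lies in $\mathcal E$ with probability at least $1-s\exp(-d^{s-1}/32)$, by Hoeffding's inequality. Also $\mathcal E$ contains $(-1)^{\sum_jx_j}$. Its probability is therefore at least some $c_0(d)>0$, for all $s$.

Let $P_0$ make $Y$ uniform and independent of $X$. Let $L_G$ be the likelihood ratio against $P_0$, averaged over $\sigma\in\mathcal E$. If $\bar\sigma$ is an average of $K$ independent signs, then
$$
E_0L_G^2\le c_0^{-2}E\exp(n\epsilon^2\bar\sigma)\le c_0^{-2}\exp\min\{n\epsilon^2,\ n^2\epsilon^4/(2K)\}\le c_0^{-2}e^{\ell/4}.
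$$
Now draw $G$ uniformly. By Cauchy–Schwarz, the probability that $G\subseteq\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le n$ is at most
$$
c_0^{-1}e^{\ell/8}(n/p)^{s/2}\le c_0^{-1}e^{-\ell/8}\to0 .
$$
This proves the lower bounds in Theorem 1 and Corollary 1. The same laws give the bound $c(\rho\wedge1)$ for exact recovery, for (3.4), and over $\mathcal P_s^\circ$. ∎

### S3. The selection criterion and the proof of Theorem 2

Let $0\le w\le M$ vanish outside $\Delta$, and suppose $w\ge1$ on an interval $\Delta_1\subseteq\Delta$. Define
$$
\mathcal B(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)=\int_v^u(u-r)w(r)\,dr\ge0,
$$
and put $D(G)=E\int_0^1\mathcal B(F,F_G)\,dt$.

**Lemma S1.** *If $G_0\supseteq\mathcal M_\Delta$ and $|G|\le s$, then $H(G_0)-H(G)=D(G)$ and*
$$
E\int_0^1\{\psi'(F_{G_0})-\psi'(F_G)\}^2dt\le2MD(G).
$$
*Moreover, $\theta_j(\Delta_1)^2\le2D(G)$ for every $j\notin G$.*

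*Proof.* The function $\psi$ is affine on each level set of $\chi_\Delta$. So (S.2) gives $E\psi(F)=E\psi(F_{G_0})$ and $\psi'(F)=\psi'(F_{G_0})$. The identity follows because $E\{\psi'(F_G)(F-F_G)\}=0$.

For a given mass of $w$ between $v$ and $u$, the integral defining $\mathcal B$ is smallest when that mass is packed next to $u$ at height $M$. Hence $\mathcal B(u,v)\ge\{\psi'(u)-\psi'(v)\}^2/(2M)$. The same argument applied to $\mathbf 1_{\Delta_1}\le w$ gives $\mathcal B(u,v)\ge\{\chi_{\Delta_1}(u)-\chi_{\Delta_1}(v)\}^2/2$. Now use (S.1) and Jensen's inequality. ∎

**Lemma S2.** *Suppose that, for each fixed $G_0\supseteq\mathcal M_\Delta$ of size $s$, with probability at least $1-Ce^{-\ell}$,*
$$
|\widehat H(G_0)-\widehat H(G)-D(G)|\le D(G)/2+\Lambda\quad\text{for all }|G|=s. \tag{S.5}
$$
*Then, with probability at least $1-2Ce^{-\ell}$, steps (2.a)–(2.c) give*
$$
\{j:\theta_j(\Delta_1)^2>8\Lambda\}\subseteq\widehat{\mathcal M}\subseteq\mathcal M_\Delta .
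$$

*Proof.* Under (S.5), $G_0$ is kept. Apply this to two groups whose intersection is $\mathcal M_\Delta$ to obtain the second inclusion. Every kept $G$ satisfies $D(G)/2-\Lambda\le\Lambda$. By Lemma S1, it can omit only covariates with $\theta_j(\Delta_1)^2\le8\Lambda$. ∎

**Proof of Theorem 2.** Here $M=1$ and $\Delta_1=\Delta$. Expanding $\psi$ about $F_G$ gives $\widehat H(G)=n^{-1}\sum_i\phi_G(X_i,Y_i)+R(G)$, where
$$
\phi_G=\int_0^1[\psi(F_G)+\psi'(F_G)\{\mathbf 1(Y\le t)-F_G\}]\,dt,\qquad E\phi_G=H(G).
$$
With cell counts $n_z$, the remainder satisfies
$$
0\le R(G)\le\frac1{2n}\sum_zn_z\int_0^1\{\widehat F(t\mid z)-F(t\mid z)\}^2dt .
$$
Given the cell memberships, these at most $K$ summands are independent. Hoeffding's inequality, followed by Minkowski's inequality in $t$, bounds their sub-exponential norms by an absolute constant. Thus $R(G)\le C(K+\ell)/n$ except with probability $e^{-2\ell}$.

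For $o\in\{0,1\}$, the map $v\mapsto\psi(v)+\psi'(v)(o-v)$ has derivative $w(v)(o-v)$. Hence
$$
|\phi_{G_0}-\phi_G|\le\int_0^1|\psi'(F_{G_0})-\psi'(F_G)|\,dt\le1.
$$
By Lemma S1, this difference has second moment at most $2D(G)$. Bernstein's inequality bounds the error of its sample mean by
$$
C\{D(G)\ell/n\}^{1/2}+C\ell/n\le D(G)/2+C'\ell/n,
$$
except with probability $2e^{-2\ell}$. A union bound gives (S.5), and Lemma S2 completes the proof. ∎

Theorem 3(iii) follows from Theorems 1 and 2.

### S4. Upper bounds in Theorems 3(ii) and 4

#### S4.1 Concentration of the corrected criterion

**Lemma S3.** *Let the design be balanced and $|g|\le B$. Suppose that, for every $u\in[0,1]$ and $N\sim\text{Poisson}(mu)$,*
$$
|E\{\psi(N/m)+g(N)\}-\psi(u)|\le\beta .
$$
*Then (3.3) satisfies the hypothesis of Lemma S2 with $\Lambda=2\beta+C\{M\rho^2+B(\ell/K)^{1/2}\}$.*

*Proof.* Write $u_z=F(t\mid z)$ and $\widehat u_z=N_z(t)/m$. Then
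$$
\widehat H(G)=H(G)+T(G)+K^{-1}\sum_z(R_z+R_z'),
$$
where
$$
T(G)=\frac1K\sum_z\int_0^1\psi'(u_z)(\widehat u_z-u_z)\,dt,\quad R_z=\int_0^1\mathcal B(\widehat u_z,u_z)\,dt,\quad R_z'=\int_0^1g\{N_z(t)\}\,dt .
$$
By assumption, $|E(R_z+R_z')|\le\beta$. Each of the three bounds below fails with probability at most $2e^{-2\ell}$.

First, $T(G)$ is a centered Poisson average of $\int_Y^1\psi'(F_G)\,dt$. The difference of these variables for $G_0$ and $G$ is bounded by $M$. By Lemma S1 its second moment is at most $2MD(G)$. Hence $|T(G_0)-T(G)|\le D(G)/2+CM\ell/n$.

Second, with $y=|\widehat u_z-u_z|$, we have $\mathcal B(\widehat u_z,u_z)\le M\min(y^2,y)$. The Poisson tail bound gives $\text{pr}(y\ge v)\le2\exp\{-m\min(v^2,v)/3\}$. So $R_z$ has sub-exponential norm at most $CM/m$, and
$$
\Big|K^{-1}\sum_z(R_z-ER_z)\Big|\le\frac{CM}m\Big\{\Big(\frac\ell K\Big)^{1/2}+\frac\ell K\Big\}=2CM\rho^2 .
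$$

Third, Hoeffding's inequality bounds the centered average of the $R_z'$ by $CB(\ell/K)^{1/2}$. A union bound over $G$ completes the proof. ∎

#### S4.2 Construction of the weight

**Lemma S4.** *Let $J\ge1$ be an integer and $\lambda=(b-a)/(2J)$. Let $k\ge1/\lambda$, and put $\eta=1/(k^2\lambda)$ and $M=Ce^{8k\lambda}$. There is a weight $w$ with $\mathbf 1_\Delta\le w\le M\mathbf 1_\Delta$, and an entire function $\Psi$, such that on the real line*
$$
|\Psi-\psi|\le C\eta^2,\qquad|\Psi'-\psi'|\le C\eta,\qquad|\Psi^{(i+2)}|\le M(8k)^i\quad(i\ge0).
$$

*Proof.* Take the following power of the transform of the Kaiser window (Kaiser and Schafer, 1980):
$$
\kappa(y)=\left\{\frac{\sin\big(k\sqrt{y^2-\lambda^2}\big)}{k\sqrt{y^2-\lambda^2}}\right\}^8 .
$$
It is entire, and $|\kappa(y)|\le e^{8k(|y|+\lambda)}$ for complex $y$. On $[-\lambda,\lambda]$ we have $1\le\kappa\le e^{8k\lambda}$. For real $y$ with $|y|=\lambda+v$ and $v>0$, we have $k^2(y^2-\lambda^2)\ge v/\eta$. Hence $0\le\kappa(y)\le16(1+v/\eta)^{-4}$ there.

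Put $W(u)=\sum_{i=1}^J\kappa\{u-a-(2i-1)\lambda\}$. The central intervals of the summands tile $\Delta$, and $\eta\le\lambda$. Therefore $W\ge1$ on $\Delta$, and $0\le W\le Ce^{8k\lambda}$ on $\mathbb R$. At distance $v>0$ from $\Delta$,
$$
W\le16\sum_{i\ge0}(1+v/\eta+2i)^{-4}\le C(1+v/\eta)^{-3}. \tag{S.6}
$$
The masses $\mu_-$ and $\mu_+$ of $W$ to the left and right of $\Delta$ are thus at most $C\eta$. Define
$$
w=W\mathbf 1_\Delta+\frac{\mu_-}\eta\mathbf 1_{[a,a+\eta]}+\frac{\mu_+}\eta\mathbf 1_{[b-\eta,b]},\qquad\Psi(u)=\int(u-v)_+W(v)\,dv .
$$

The weight $w$ is obtained from $W$ by moving mass at distance $v$ from $\Delta$ by at most $v+\eta$. The integrand $(u-\cdot)_+$ is 1-Lipschitz, so (S.6) gives
$$
|\Psi-\psi|\le C\int_0^\infty(v+\eta)(1+v/\eta)^{-3}dv\le C\eta^2 .
$$
Also $|\Psi'-\psi'|\le\mu_-+\mu_+$.

Finally, $\Psi''=W$. Bernstein's theorem states that an entire function of exponential type $\omega$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|f'|\le\omega\sup_{\mathbb R}|f|$ (Boas, 1954, Chapter 11). Applying it repeatedly to $W$ gives the last bound. ∎

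#### S4.3 Proof of the upper bound in Theorem 3(ii)

The condition $\ell\le K^{1-\delta}$ forces $s\to\infty$. For a small constant $c_1\in(0,1)$ chosen below, take
$$
(k,J)=\begin{cases}\big(c_1\sqrt{ms},\ \lceil\sqrt{m/s}\,\rceil\big),&m>s,\\ \big(c_1s/\log(es/m),\ 1\big),&m\le s.\end{cases}
$$
In both cases $\eta\asymp h$ and $k\lambda\le c_1s$. If $m>s$, then $k\lambda\ge1$ for large $n$. If $m\le s$ and $k\lambda<1$, then $h\ge c$, and the trivial bound $\epsilon_{\rm sel}\le1$ suffices. We may therefore apply Lemma S4.

*Step 1: an unbiased estimator.* If $m>s$, let $P=\Psi$. If $m\le s$, let $P$ be the Taylor polynomial of $\Psi$ at zero of degree $L+1$, where $L=\lceil60k\rceil$. In the second case, on $[0,1]$,
$$
|P''-\Psi''|\le M(8k)^L/L!\le Me^{-L}\le C\eta^2,\qquad|P^{(i+2)}|\le M(8k)^ie^{8k}.
$$
So in both cases $|P-\psi|\le C\eta^2$ and $|P'-\psi'|\le C\eta$ on $[0,1]$.

For $N\sim\text{Poisson}(mu)$, the statistic
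$$
\widehat P(N)=\sum_{i=0}^NP^{(i)}(0)\binom Nim^{-i}
$$
grows at most exponentially in $N$ and has mean $P(u)$. Let $R=\widehat P(N)-P(u)-P'(u)(N/m-u)$. Parseval's identity for the Poisson–Charlier polynomials gives
$$
ER^2=\sum_{i\ge2}\frac{P^{(i)}(u)^2u^i}{i!\,m^i}.
$$
For $m>s$, this is at most $(M/m)^2e^{64k^2/m}$. For $m\le s$, it is at most
$$
(M/m)^2e^{16k}\sum_{i<L}\frac{(64k^2/m)^i}{i!}\le(M/m)^2e^{17k}(1+64k/m)^L .
$$
In the second case $L\le61k$ and $\log(1+64k/m)\le5\log(es/m)$. Hence $ER^2\le(M/m)^2e^{322c_1s}$ in both cases.

*Step 2: choice of $c_1$.* If $m>s$, then $1/(m\eta^2)=(k^2/m)(k\lambda)^2\le s^3$. If $m\le s$, then $k\ge1$ implies $1/m\le e^{c_1s}$, and so $1/(m\eta^2)\le s^4e^{c_1s}$. Put $\zeta=K^{\delta/12}$. Choose $c_1$ so small that, for large $n$,
$$
\max\{M,\ 1/m,\ 1/(m\eta^2),\ e^{161c_1s}\}\le\zeta .
$$

*Step 3: truncation.* Let $\Gamma(N)=\widehat P(N)-\psi(N/m)$. Then
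$$
\Gamma(N)=(P-\psi)(u)+(P'-\psi')(u)(N/m-u)+R-\mathcal B(N/m,u).
$$
We have $\mathcal B(N/m,u)\le M(N/m-u)^2/2$ and $E(N/m-u)^4\le3m^{-2}+m^{-3}$. Steps 1 and 2 therefore give
$$
\{E\Gamma(N)^2\}^{1/2}\le C\big\{\eta^2+\eta m^{-1/2}+\zeta M/m+(M/m)(1+m^{-1/2})\big\}\le C\zeta^3\eta^2 .
$$
Let $g$ be $\Gamma$ clipped to $[-B,B]$, where $B=\zeta^6\eta^2$. The bias in Lemma S3 is then at most
$$
\sup_{u\in[0,1]}\big\{|P(u)-\psi(u)|+E\Gamma(N)^2/B\big\}\le C\eta^2 .
$$
Since $(\ell/K)^{1/2}\le\zeta^{-6}$, we also have
$$
B(\ell/K)^{1/2}\le\eta^2,\qquad M\rho^2\le(M/m)(\ell/K)^{1/2}\le\eta^2 .
$$
Thus Lemma S3 applies with $\Lambda\le C\eta^2$. Lemma S2 with $\Delta_1=\Delta$ gives $\epsilon_{\rm sel}\le Ch$. ∎

#### S4.4 Proof of Theorem 4

The lower bound was proved in Section S2. For the upper bound, take a smooth $w$ with $\mathbf 1_{\Delta_0}\le w\le\mathbf 1_\Delta$. On $[0,2]$, $\psi$ agrees with a smooth function of compact support. Hence $\psi(u)=\int e^{\mathrm i\omega u}\varphi(\omega)\,d\omega$ there, for a Schwartz function $\varphi$. Set
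$$
\Gamma(N)=\text{Re}\int_{|\omega|\le\sqrt m}(1+\mathrm i\omega/m)^N\varphi(\omega)\,d\omega-\psi(N/m),\qquad g(N)=\Gamma(N)\mathbf 1(N\le2m).
$$
For $N\le2m$ and $|\omega|\le\sqrt m$, expanding the logarithm gives $|(1+\mathrm i\omega/m)^N-e^{\mathrm i\omega N/m}|\le C\omega^2/m$. Thus $|g|\le C/m$.

For $N\sim\text{Poisson}(mu)$ with $u\le1$, and $|\omega|\le\sqrt m$,
$$
E(1+\mathrm i\omega/m)^N=e^{\mathrm i\omega u},\qquad E|1+\mathrm i\omega/m|^{2N}=e^{u\omega^2/m}\le e .
$$
So $E\Gamma(N)^2\le C$, and the bias is at most
$$
\int_{|\omega|>\sqrt m}|\varphi(\omega)|\,d\omega+C\,\text{pr}(N>2m)^{1/2}.
$$
This decays faster than every power of $m$. Since $m\ge n^\delta/2$, it is at most $C/n$. Lemma S3 now applies with $\Lambda\le C\rho^2$, and Lemma S2 with $\Delta_1=\Delta_0$ finishes the proof. ∎

### S5. Proofs of Theorem 3(i) and Corollary 2

The bounds $c(\rho\wedge1)$ were proved in Section S2. For bounded $s$ they imply the other bounds in Theorem 3(i). We therefore assume that $s$ exceeds a large constant.

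#### S5.1 A family of laws

Form $K/d$ strata from $z=(x_2,\dots,x_s)$, and put $A=\mathbf 1(x_1=1)$. Let $f_0$ and $f_1$ be positive densities on $(0,1/2)$, with $f_1\equiv2$. Given numbers $u_z\in(0,1)$, define
$$
f(y\mid x)=u_zf_A(y)\mathbf 1(y\le1/2)+2(1-u_z)\mathbf 1(y>1/2). \tag{S.7}
$$
All these laws lie in $\mathcal P_s$. For $\tau\ge u_z$,
$$
Q_Y(\tau\mid x)=1-\frac{1-\tau}{2(1-u_z)}. \tag{S.8}
$$
Hence $1\notin\mathcal M_\Delta$ whenever every $u_z\le a$.

Draw the $u_z$ independently from a prior $\Pi_0$ or $\Pi_1$. Suppose both priors are supported on $|u-a|\le\omega$ and have equal moments up to order $L$. We claim that the two marginal laws of the sample satisfy
$$
\text{TV}\le K\Big\{\sum_{i>L}(C_0m\omega^2/i)^i\Big\}^{1/2},\qquad C_0=\frac{2ed}{a(1-a)}. \tag{S.9}
$$

To prove this, condition on the covariates, so that the strata are independent. Relative to $u=a$, one observation has likelihood ratio
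$$
1+\frac{(u-a)\{\mathbf 1(Y\le1/2)-a\}}{a(1-a)} .
$$
Expand the product over the $n_z$ observations of a stratum. Its terms are orthogonal under $u=a$, and those of degree at most $L$ cancel between the priors. The total variation distance within the stratum is therefore at most
$$
\Big[\sum_{i>L}\binom{n_z}i\Big\{\frac{\omega^2}{a(1-a)}\Big\}^i\Big]^{1/2}.
$$
Sum over strata and apply Jensen's inequality. Since $E\binom{n_z}i\le(2dm)^i/i!\le(2edm/i)^i$, this gives (S.9).

#### S5.2 The priors

Let $y_i=\cos(i\pi/L)$ for $0\le i\le L$, and let $y_*>1$. Lagrange interpolation gives coefficients $\omega_i$ such that $P(y_*)=\sum_i\omega_iP(y_i)$ for all polynomials of degree at most $L$. With $T_L$ the Chebyshev polynomial,
$$
\omega_i=(-1)^i\frac{(y_*^2-1)T_L'(y_*)}{e_iL^2(y_*-y_i)}, \tag{S.10}
$$
where $e_0=e_L=2$ and $e_i=1$ otherwise. Taking $P=1$ and $P=T_L$ gives $\sum_i\omega_i=1$ and $\sum_i|\omega_i|=T_L(y_*)$.

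Put $Z=\{1+T_L(y_*)\}/2$. Then
$$
Z^{-1}\sum_{i\text{ even}}\omega_i\delta_{y_i}\qquad\text{and}\qquad Z^{-1}\Big(\delta_{y_*}+\sum_{i\text{ odd}}|\omega_i|\delta_{y_i}\Big)
$$
are probability measures with equal moments up to order $L$. Let $\Pi_0$ and $\Pi_1$ be their images under $u=a+\lambda(y-1)$. Thus $\Pi_0$ is supported on $u\le a$, while $\Pi_1$ has mass $1/Z$ at $u_*=a+\lambda(y_*-1)$.

#### S5.3 Proof of Theorem 3(i)

Put $r=\max(1,s/m)$, and choose
$$
\lambda=c_2\min\{1,(s/m)^{1/2}\},\qquad L=\Big\lceil\frac{8s\log d}{\log(er)}\Big\rceil,\qquad y_*=\cosh(1/L),
$$
where $c_2\le\min(a,b-a)/4$ and $4C_0c_2^2\le1$. Since $r\le sK$, we have $L\ge3$ and $L\asymp s/\log(er)$. Hence
$$
u_*-a\asymp\lambda/L^2\asymp h,\qquad 1/Z=2/(1+\cosh1)>3/4 .
$$
Both priors are supported in $[a/2,(a+b)/2]$.

We may take $\omega=2\lambda$ in (S.9), so that $C_0m\omega^2\le s/r$. For $i>L$,
$$
\frac{C_0m\omega^2}i\le\frac{\log(er)}{8r\log d}\le(er)^{-1/2}.
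$$
Therefore $\text{TV}\le K\{2(er)^{-L/2}\}^{1/2}\le2/K$.

Let $\iota=(u_*-a)/2$. Choose $f_0$ to spread mass $1-\iota$ uniformly on $(0,a/4)$ and mass $\iota$ uniformly on $(a/4,1/2)$. Consider a stratum with $u_z=u_*$ and a level $\tau\in[a,a+\iota]$. The quantile is at most $a/4$ when $A=0$, and it equals $\tau/(2u_*)\ge a/2$ when $A=1$. Under $\Pi_1$, at least half of the strata have $u_z=u_*$, with probability tending to one as $s\to\infty$. On this event, (S.3) gives $\theta_1(\Delta)\ge ch$.

Covariates $2,\dots,s$ also have effects of at least this order. By (S.10), $|\omega_0|$, $|\omega_1|$ and $|\omega_2|$ are bounded below by a constant. Under either prior, two independent draws therefore differ by at least $c\lambda/L^2$ with probability at least $c$. By (S.8), changing $u$ to $u'$ changes every quantile at a level in $[(a+b)/2,b]$ by at least $(1-b)|u-u'|/2$. For each $j\in\{2,\dots,s\}$, apply Hoeffding's inequality to the $d^{s-2}$ independent lines of strata in direction $j$. A union bound and (S.3) give $\min_{2\le j\le s}\theta_j(\Delta)\ge ch$, with probability tending to one.

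Take $\epsilon=c'h$ with $c'$ small. With prior probability at least $0.95$,
$$
\mathcal M_\Delta(\epsilon)=\mathcal M_\Delta=\begin{cases}\{2,\dots,s\}&\text{under }\Pi_0,\\ \{1,\dots,s\}&\text{under }\Pi_1.\end{cases}
$$
Suppose a procedure recovers these sets with probability at least $3/4$. It then selects covariate 1 with probability at most $0.3$ under the first mixture and at least $0.7$ under the second. This contradicts $\text{TV}\le2/K$.

For $\mathcal P_s^\circ$, take instead $f_0=3$ on $(0,1/4)$ and $f_0=1$ on $(1/4,1/2)$. The laws (S.7) then lie in $\mathcal P_s^\circ$. At a level $\tau<u_z$, the quantiles of the two arms differ by
$$
\min\Big\{\frac{\tau}{6u_z},\ \frac{u_z-\tau}{2u_z}\Big\}. \tag{S.11}
$$
Integrating over $[a,u_*]$ gives $\theta_1(\Delta)\ge ch^2$ on the same event as before. The same contradiction applies to (2.2). ∎

#### S5.4 Proof of Corollary 2

All entries of Table 1 follow from Theorems 1, 3 and 4 and Section S2, except the entry for $\epsilon_{\rm trim}$ with $1<\gamma<2-\alpha$. For $\gamma\ge1$, Theorem 3(ii) applies with $\delta=(1-\alpha)/2$, and $h\to(1-1/\gamma)^2\log^2d$. For $\gamma<1$, Theorem 2 gives $\epsilon_{\rm sel}\to0$. Together with the bound $ch^2$, this proves the stated equivalence over both classes.

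For the remaining entry, use the bounded $f_0$ above. Take $\lambda=a/4$, and choose $y_*$ so that $u_*=b_0$. Fix an integer $L$ with $(L+1)(\gamma-1)>2\gamma$. Then (S.9), with $\omega=1$, gives
$$
\text{TV}=O\{Km^{(L+1)/2}\}\to0 .
$$
Under $\Pi_0$, covariate 1 is irrelevant. Under $\Pi_1$, a fixed positive fraction of the strata have $u_z=b_0$, with probability tending to one. By (S.11) and (S.3), $\theta_1(\Delta_0)$ is then bounded away from zero. Hence so is $\epsilon_{\rm trim}$. ∎
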